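# IDENTIFICATION OF THE MIXING DISTRIBUTION OF DIRICHLET PROCESSES BY THE DISTRIBUTION OF THE NUMBER OF DISTINCT OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K_n$ count the distinct values among $n$ observations from a mixture of Dirichlet processes with mixing distribution $\gamma$. Many mixing distributions give the same distribution of $K_n$, and we ask how much their distribution functions can differ at a point. For a positive continuous density of $\gamma$ with a regular tail, we find this width asymptotically, with its constant. Its order is $n^{-1/2}$ for exponential and heavier tails, $n^{-1+1/(2\beta)}$ for the tail $\exp(-\tau t^\beta)$ with $\beta>1$, and $n^{-1}$ for bounded support. For exponential and heavier tails we also find the width when the probabilities of $K_n$ are known only up to an error $\varepsilon$, where $\log\log n\ll\log(1/\varepsilon)\ll n$.

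*Key Words and Phrases:* Chebyshev–Markov inequalities, Christoffel function, Ewens sampling formula, identifiability, mixture of Dirichlet processes.

## 1. Introduction

Let $G_0$ be a fixed distribution on $\mathbb R$ without atoms. Given $\theta>0$, we draw a distribution from the Dirichlet process $\mathcal D(\theta G_0)$, and from it a sample of size $n\ge2$. We write $K_n$ for the number of distinct observations, and put
$$Q_n(t)=\prod_{j=1}^{n-1}\Big(1+\frac tj\Big)=\sum_{k=0}^{n-1}a_kt^k .$$
The Ewens sampling formula gives
$$P(K_n=k+1\mid\theta=t)=p_k(t):=\frac{a_kt^k}{Q_n(t)}\qquad(k=0,\dots,n-1).\tag{1}$$
When $\theta$ has a distribution $\gamma$ on $(0,\infty)$, we obtain a mixture of Dirichlet processes, and
$$P(K_n=k+1)=p_k[\gamma]:=\int p_k\,d\gamma \tag{2}$$
(Antoniak (1974)). Since $K_n$ is sufficient for $\theta$, mixing distributions with the same probabilities (2) give the same distribution of the whole sample.

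We write $\gamma(x)$ for the distribution function. Yamato (2012) proved that $P(K_n/\log n\le x)-\gamma(x)=O(\log^{-1/3}n)$ uniformly, if $\gamma$ has a bounded density and $E_\gamma(\theta^{-1})$ and $E_\gamma(\theta^2)$ are finite. His examples are the Rayleigh, gamma and triangular distributions. (For related error bounds, see Tsukuda (2019) and Dolera and Favaro (2020).) No refinement of this approximation can pass the order $1/\log n$, which is the span of the lattice carrying $K_n/\log n$.

His result suggests a converse question: how closely do the probabilities (2) determine $\gamma(x)$? The question also bears on the practice of choosing $\gamma$ through the distribution of $K_n$, which is usually done within the gamma family (Dorazio (2009), Vicentini and Jermyn (2025), Lee (2026)). We know of no earlier answer. The closest results concern ordinary moments (Lindsay and Basak (2000)) and binomial mixtures, for which the order of the Wasserstein error is known (Tian et al. (2017), Vinayak et al. (2019)).

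Our aim is to answer the question with exact constants. For the three examples above, the widths are of order $n^{-3/4}$, $n^{-1/2}$ and $n^{-1}$, respectively. Section 3 shows how logarithmic rates return when (2) is known only approximately.

## 2. Mixing distributions with the same distribution of $K_n$

Throughout, $\gamma$ has a density $g$, and $C,c$ denote positive constants which do not depend on $n$. For $\varepsilon\ge0$ we consider two conditions on a distribution $\sigma$:
$$|p_k[\sigma]-p_k[\gamma]|\le\varepsilon\quad\text{for all }k,\tag{3}$$
$$|p_k[\sigma]-p_k[\gamma]|\le\varepsilon\,p_k[\gamma]\quad\text{for all }k.\tag{4}$$
Let $D_n(x;\varepsilon)$ be the supremum of $\gamma_1(x)-\gamma_2(x)$ over all distributions $\gamma_1,\gamma_2$ on $(0,\infty)$ satisfying (3). We define $D_n^*(x;\varepsilon)$ likewise by (4), and put $D_n(x)=D_n(x;0)$. No regularity is asked of $\gamma_1$ and $\gamma_2$.

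Subsection 2.1 turns $D_n(x)$ into an extremal problem for rational functions. Subsection 2.2 solves a related problem for weighted polynomials, and Subsection 2.3 chooses the weight. These steps give the following.

**Proposition 2.1.** *In* (i) *and* (ii), *let $g$ be positive and continuous on $(0,\infty)$, and fix $x>0$.*

(i) *If $-t^{-1}\log g(t)\to\tau\in[0,\infty)$ as $t\to\infty$, and $s\ge0$ solves $\sinh2s-2s=\tau$, then*
$$D_n(x)\sim\frac{\pi\sqrt x\,g(x)}{\cosh s}\;n^{-1/2}.$$

(ii) *If $-t^{-\beta}\log g(t)\to\tau\in(0,\infty)$ for some $\beta>1$, then, with the beta function $B$,*
$$D_n(x)\sim\pi\sqrt x\,g(x)\Big(2-\frac1\beta\Big)\Big(\frac{B(\beta,1/2)}{\tau}\Big)^{1/(2\beta)}n^{-1+1/(2\beta)}.$$

(iii) *If $g$ is positive and continuous on $(0,b)$ and vanishes on $(b,\infty)$, then for fixed $x\in(0,b)$,*
$$D_n(x)\sim2\pi\sqrt{x(b-x)}\,g(x)\;n^{-1}.$$

The assumptions of Yamato (2012) already give a polynomial bound which is uniform in $x$.

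**Proposition 2.2.** *If $g$ is bounded and $E_\gamma(\theta^2)<\infty$, then $\sup_xD_n(x)=O(n^{-2/5})$. If $\sqrt t\,g(t)$ is bounded and $E_\gamma(\theta^{1/2})<\infty$, then $\sup_xD_n(x)=O(n^{-1/2})$.*

### 2.1. $D_n$ and rational functions

#### 2.1.1. The largest atom

This step is the classical argument of Chebyshev and Markov. (See Karlin and Studden (1966).) The $p_k$ form a basis of
$$\mathcal R_n=\{P/Q_n:\ \deg P\le n-1\}=\operatorname{span}\{1,(t+1)^{-1},\dots,(t+n-1)^{-1}\},$$
whose members are continuous on $[0,\infty]$. For $R=\sum c_kp_k$ we put $\|R\|_*=\sum|c_k|\,p_k[\gamma]$.

For $x>0$, let $\rho=\rho_n(x;\varepsilon)$ be the maximum of $\sigma\{x\}$ over distributions on $[0,\infty]$ satisfying (4). With $\sigma$ now unrestricted,
$$\rho=\max_\sigma\inf_{R\in\mathcal R_n}\Big\{\sigma\{x\}+\int R\,d(\gamma-\sigma)+\varepsilon\|R\|_*\Big\}.$$
The expression is convex and continuous in $R$. It is affine and upper semicontinuous in $\sigma$, which ranges over a compact convex set. Hence the two operations may be interchanged (Sion (1958)). Adding the constant $a=\sup(1_{\{x\}}-R)$ to $R$ and rescaling, we get
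$$\rho=\min\Big\{\int R\,d\gamma+\varepsilon\|R-a\|_*:\ R\in\mathcal R_n,\ R\ge0,\ R(x)=1,\ a\in\mathbb R\Big\}.\tag{5}$$
The minimum is attained because $\int|R|\,d\gamma$ is a norm on $\mathcal R_n$.

Let $\sigma$ attain $\rho$. We form $\sigma_1$ by moving its masses at $0$ and $\infty$ to $\eta$ and $1/\eta$. We form $\sigma_2$ by also moving its mass at $x$ to $x+\eta$. For fixed $\delta\in(0,1)$, let $R_i\in\mathcal R_n$ solve the nonsingular Gram system
$$\delta\int p_kR_i\,d\gamma=(1-\delta)(p_k[\sigma]-p_k[\sigma_i])\qquad(0\le k<n).$$
Then $R_i\to0$ uniformly as $\eta\to0$. For small $\eta$, therefore, $\gamma_i=(1-\delta)\sigma_i+\delta(1+R_i)\gamma$ is a distribution on $(0,\infty)$ satisfying (4). Since $\gamma_1(x)-\gamma_2(x)\to(1-\delta)\rho$, we have $D_n^*(x;\varepsilon)\ge\rho$.

Now let $\varepsilon=0$, and let $R$ attain (5). Since $\int R\,d\sigma=\sigma\{x\}$, the measure $\sigma$ is carried by $x$ and the zero set $Z\subset[0,\infty]$ of $R$. Interior zeros are multiple, so $d=|Z|+|Z\cap(0,\infty)|\le n-1$. Hermite interpolation gives $R^\pm\in\mathcal R_{d+1}\subset\mathcal R_n$ with
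$$R^\pm=1_{[0,x]}\text{ on }Z,\qquad (R^\pm)'=0\text{ on }Z\cap(0,\infty),\qquad R^+(x)=1,\quad R^-(x)=0 .$$

If $R^\pm$ is not constant, these conditions and Rolle's theorem give $d-1$ distinct positive zeros of its derivative. This derivative is the Laplace transform of a function $s\sum_{j\le d}c_je^{-js}$, which has at most $d-1$ sign changes. So it has at most $d-1$ positive zeros, counted with multiplicity (Pólya and Szegő (1976), Part V, Problem 80). Hence the zeros found are simple and there are no others.

Starting from the gap where $R^\pm$ falls from 1 to 0, and following the alternating signs of the derivative, we obtain $R^-\le1_{[0,x]}\le R^+$. The same is trivially true for constant $R^\pm$. Therefore $D_n(x)\le\int(R^+-R^-)\,d\sigma=\rho$, and we have proved the following.

**Lemma 2.3.** *For $x>0$, the minimum* (5) *satisfies $\rho_n(x;\varepsilon)\le D_n^*(x;\varepsilon)\le D_n(x;\varepsilon)$. Moreover,*
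$$D_n(x)=\min\Big\{\int R\,d\gamma:\ R\in\mathcal R_n,\ R\ge0\text{ on }[0,\infty),\ R(x)=1\Big\}.\tag{6}$$

#### 2.1.2. A uniform bound

We put $\Phi(u)=\sum_{j<n}\arctan(u/\sqrt j)$, so that $\prod_{j<n}(1+iu/\sqrt j)=Q_n(u^2)^{1/2}e^{i\Phi(u)}$. Then
$$f(u)=\frac{\sin(\Phi(u)-\Phi(\sqrt x))}{\Phi'(\sqrt x)\,(u-\sqrt x)}$$
is a polynomial of degree at most $n-2$ divided by $Q_n(u^2)^{1/2}$. Hence $R(t)=f(\sqrt t)^2+f(-\sqrt t)^2$ belongs to $\mathcal R_n$, and $R(x)\ge1$.

We have $\Phi'\le2\sqrt n$. For $x\le n$ we also have $\Phi'(\sqrt x)\ge c\sqrt n$, and so $R(t)\le C/(1+n(\sqrt t-\sqrt x)^2)$. For $x>n$ we use instead $R(t)=2t/(t+n-1)\le\sqrt{t/(n-1)}$. By (6),
$$\sup_xD_n(x)\le C\sup_{u\ge0}P\big(u\le\sqrt\theta\le u+n^{-1/2}\big)+\frac{E_\gamma(\theta^{1/2})}{\sqrt{n-1}}.$$
Under the first assumptions of Proposition 2.2, the probability is at most $C\min\{(1+u)n^{-1/2},u^{-4}\}\le Cn^{-2/5}$. Under the second, $\sqrt\theta$ has a bounded density. This proves Proposition 2.2.

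### 2.2. Weighted polynomials

The minimum (6) is essentially a Christoffel function. (For weights $w^{2n}$ with fixed $w$, see Totik (2000).) Our weight $g/Q_n$ is not of this form, and in (i) and (ii) the point $x$ tends to an end point after rescaling. We therefore give a direct proof.

Let $\alpha_A$ be the arcsine distribution on $[0,A]$, with density $1/(\pi\sqrt{t(A-t)})$, and put
$$G_A(z)=\int\log|z-s|\,d\alpha_A(s)-\log(A/4).$$
This Green function is nonnegative and vanishes on $[0,A]$, and $G_A'(t)=1/\sqrt{t(t-A)}$ for $t>A$.

For each $n$, let $N$ be a measure on $(0,A_n]$ whose support contains $A_n$ and whose mass is an even integer $2m$. We put
$$\nu=\frac12\int\alpha_A\,dN(A),\qquad U=\frac12\int G_A\,dN(A),\qquad\Omega=\int A^{-1/2}dN(A),$$
and suppose that $\Omega<\infty$. (This representation of equilibrium measures is due to Buyarov and Rakhmanov (1999).) Then $\nu$ has mass $m$, and $U$ is continuous and equals $\int\log|z-s|\,d\nu(s)$ plus a constant. We fix $x>0$ and assume the following.

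**(C)** $\Omega\to\infty$ and $\liminf A_n>x$. Near $x$, the ratio $\nu'/\Omega$ converges uniformly to a positive continuous function, where $\nu'$ is the density of $\nu$.

We write $\Lambda=\nu'(x)$, $t=x+\xi/\Lambda$ and $M(t)=\nu(-\infty,t]-\nu(-\infty,x]$. By (C), $\Lambda$ is of the order of $\Omega$, and $M(t)\to\xi$ locally uniformly in $\xi$.

An interval of length $l$ has $\alpha_A$-mass at most $\sqrt{l/A}$. So there is a fixed neighbourhood $I$ of $x$ such that, for all $r>0$,
$$\nu[t-r,t+r]\le\Omega\sqrt r\quad(t\in\mathbb R),\qquad\nu[t-r,t+r]\le C\Lambda r\quad(t\in I).\tag{7}$$
Let $\mathcal U(z)=\int\log(z-s)\,d\nu(s)$ plus the real constant which makes $\operatorname{Re}\mathcal U=U$. Finally, let $h\ge0$ be a fixed function, continuous and positive at $x$.

#### 2.2.1. Lower bound

As $m$ is an integer, $e^{-\mathcal U}$ is holomorphic off $[0,A_n]$ and is $O(z^{-m})$ at infinity. Its boundary values from above and below are $e^{-U(t)\mp i\varphi(t)}$, where $\varphi(t)=\pi\nu(t,\infty)$.

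For a real polynomial $q$ of degree at most $m-2$, we put $F=qe^{-U}$, $w(t)=\sqrt{t(A_n-t)}$ and
$$\Xi(z)=q(z)e^{-\mathcal U(z)}\Big\{\cos\varphi(x)+\frac{\sqrt{z(z-A_n)}}{w(x)}\sin\varphi(x)\Big\},$$
where the root behaves like $z$ at infinity. Then $\Xi(z)=O(1/z)$ and $\Xi(x+i0)=F(x)$. Cauchy's formula gives $\Xi(z)=\pi^{-1}\int_0^{A_n}\operatorname{Im}\Xi(t+i0)\,(t-z)^{-1}dt$. Letting $z\to x$ vertically, we get
$$F(x)=\int_0^{A_n}F(t)\Big\{\frac{\sin\pi M(t)}{\pi(t-x)}+\sin\varphi(x)\cos\varphi(t)\frac{w(t)/w(x)-1}{\pi(t-x)}\Big\}dt.\tag{8}$$
The second term in the braces is bounded uniformly in $n$, because
$$\Big|\frac{w(t)}{w(x)}-1\Big|\le\Big|\frac{w(t)^2}{w(x)^2}-1\Big|=\frac{|t-x|\,|A_n-t-x|}{x(A_n-x)}\le C|t-x|.$$
The first term, divided by $\Lambda$, tends to $\sin(\pi\xi)/(\pi\xi)$. By (7), this quotient is at most $C/(1+|\xi|)$ in modulus.

Suppose that $\int_0^{A_n}dt/h$ is bounded. Dominated convergence near $x$ shows that the integral of $\{\cdots\}^2/h$ is $(1+o(1))\Lambda/h(x)$, since the part away from $x$ is $O(1)$. The Cauchy–Schwarz inequality in (8) now gives, uniformly in $q$,
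$$\int_0^{A_n}q^2e^{-2U}h\,dt\ge(1-o(1))\frac{h(x)}{\Lambda}\,q(x)^2e^{-2U(x)}.\tag{9}$$

#### 2.2.2. Upper bound

For the $m$ integers $k\in(M(0),M(A_n)]$, we define $t_k=x+\xi_k/\Lambda\in(0,A_n]$ by $M(t_k)=k$. Then $\xi_k\to k$ for each $k$, and $|\xi_k|\ge c|k|$ by (7). We put $P(z)=\prod(z-t_k)$.

Let $\langle\cdot\rangle$ denote the fractional part. In the upper half-plane, the argument of $Pe^{-\mathcal U}$ is the Poisson integral of
$$\pi\,\#\{k:t_k>t\}-\pi\nu(t,\infty)=\pi\langle M(t)\rangle-\pi\langle M(A_n)\rangle .$$
So there is a constant multiple $H_n(\zeta)$ of $(Pe^{-\mathcal U})(x+\zeta/\Lambda)$ with $|H_n(i)|=1$ whose argument is the Poisson integral of $\pi\langle M(x+\xi/\Lambda)\rangle$. This has two consequences.

First, $H_n$ maps the upper half-plane into itself. The Schwarz–Pick lemma gives $|H_n(\xi+iy)|\le(1+\xi^2+y^2)/y$.

Second, the argument of $H_n$ converges boundedly to the Poisson integral of $\pi\langle\xi\rangle$, which is the argument of $e^{i\pi\zeta}\sin\pi\zeta$. Hence $H_n(\zeta)\to c_0e^{i\pi\zeta}\sin\pi\zeta$ locally uniformly in the half-plane, for some $c_0>0$.

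To pass to the real line we use
$$|H_n(\xi)|=|H_n(\xi+iy)|\,e^{\Delta(t,y/\Lambda)}\prod_k\frac{|\xi-\xi_k|}{|\xi+iy-\xi_k|},\tag{10}$$
where
$$\Delta(t,\eta)=U(t+i\eta)-U(t)=\int_0^\infty\frac{\eta^2\,\nu[t-r,t+r]}{r(r^2+\eta^2)}\,dr.$$
By (7), $\Delta(t,\eta)\le C\Lambda\sqrt\eta$ for all $t$, and $\Delta(t,\eta)\le C\Lambda\eta$ for $t\in I$. We take $y=1$ for $t\in I$. For $t\notin I$, where $|\xi|\ge c\Lambda$, we take $y=1/\Lambda$. Then (10) yields
$$|H_n(\xi)|\le C(1+|\xi|)^3\qquad(\xi\in\mathbb R).\tag{11}$$

For $y=1$ and bounded $\xi$, dominated convergence gives $\Delta\to\pi$, and the product in (10) tends to $|\sin\pi\xi|/|\sin\pi(\xi+i)|$. Therefore, for each fixed $J$ and locally uniformly on $\mathbb R$,
$$\frac{|H_n(\xi)|}{\prod_{|k|\le J}|\xi-\xi_k|}\longrightarrow\frac{c_0|\sin\pi\xi|}{\prod_{|k|\le J}|\xi-k|}.\tag{12}$$

The finitely supported real sequences with $\sum b_k=\sum kb_k=\sum k^2b_k=0$ are dense in $\ell^2(\mathbb Z)$. Indeed, a square summable sequence orthogonal to all of them has vanishing third differences, and so is zero. Given $\eta>0$, we choose such a sequence, supported in $|k|\le J$, with $b_0=1$ and $\sum b_k^2\le1+\eta$. We define $\Psi$ and a polynomial $T$ by
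$$\sum_k\frac{b_k}{\xi-k}=\frac{T(\xi)}{\prod_{|k|\le J}(\xi-k)}=\frac{\pi\Psi(\xi)}{\sin\pi\xi}.$$
This rational function is $O(\xi^{-4})$ at infinity. Also $\Psi(0)=1$ and $\int\Psi^2=\sum b_k^2$.

Let $q(t)$ be a suitable constant multiple of the polynomial $P(t)T(\xi)/\prod_{|k|\le J}(\xi-\xi_k)$. By (11) and (12), $|q|e^{-U}$ tends to $|\Psi(\xi)|$ and is at most $C/(1+|\xi|)$. If $h$ is integrable, it follows that $\Lambda\int q^2e^{-2U}h\,dt\to h(x)\sum b_k^2$, since the part away from $x$ is $O(1/\Lambda)$. As $\eta$ is arbitrary, we arrive at the following.

**Lemma 2.4.** *Assume* (C), *and let $h\ge0$ be continuous and positive at $x$.*

(a) *If $\int_0^{A_n}dt/h$ is bounded, then* (9) *holds uniformly for real polynomials $q$ of degree at most $m-2$.*

(b) *If $h$ is integrable on $(0,\infty)$, there are real polynomials $q$ of degree at most $m$, with $q(x)\ne0$, such that*
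$$\int_0^\infty q^2e^{-2U}h\,dt\le(1+o(1))\frac{h(x)}{\Lambda}\,q(x)^2e^{-2U(x)}.$$

### 2.3. The weight and the tail of $\gamma$

In cases (i) and (iii) we set $\beta=1$. For fixed $\delta\ge0$ and $\tau'\ge0$, we put $y_j=j+\delta$ and
$$N_0(A)=\frac{\tau'A^\beta}{B(\beta,1/2)}+\sum_{j=1}^{n-1}\Big(1-\sqrt{\frac{y_j}{y_j+A}}\Big).$$
For $t\ge0$ we have
$$\int_0^\infty G_A(t)\,dN_0(A)=V(t):=\tau't^\beta+\log\frac{Q_n(t+\delta)}{Q_n(\delta)}.\tag{13}$$
Indeed, both sides vanish at $0$. Their derivatives agree by the beta integral and by $\int_0^t(y+A)^{-3/2}(t-A)^{-1/2}dA=2\sqrt{t/y}\,/(t+y)$. Below, $2m=n+O(1)$.

**Cases (i) and (ii).** Let $N$ be the restriction of $dN_0$ to $(0,A_n]$, where $N_0(A_n)=2m$. If $\tau'=0$, this requires $2m\le n-2$. By (13), $2U\le V$ on $[0,\infty)$, with equality on $[0,A_n]$. Integration gives
$$\Omega=\frac{2\beta}{2\beta-1}\,\frac{\tau'A_n^{\beta-1/2}}{B(\beta,1/2)}+\sum_{j=1}^{n-1}\sqrt{\frac{A_n}{y_j(y_j+A_n)}}.\tag{14}$$

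Let $\beta=1$. For $\alpha=1/\sinh^2s$ with $s>0$, we have
$$\frac{N_0(n\alpha)}n\to\frac{\tau'\alpha}2+1-\int_0^1\sqrt{\frac y{y+\alpha}}\,dy=1+\frac\alpha2(\tau'-\sinh2s+2s).$$
If $\tau'>0$, then $A_n/n\to1/\sinh^2s'$, where $\sinh2s'-2s'=\tau'$. By (14),
$$\frac\Omega{\sqrt n}\to\frac{\tau'+2s'}{\sinh s'}=2\cosh s'.\tag{15}$$
If $\tau'=0$, then $A_n/n\to\infty$ and $\Omega/\sqrt n\to2$, which is the value of $2\cosh s'$ at $s'=0$.

Let $\beta>1$ and $\tau'>0$. Then $A_n=O(n^{1/\beta})$, so the sum in $N_0(A_n)$ is $o(n)$. The sum in (14) is $O(\sqrt n)$. Hence
$$A_n\sim\Big(\frac{nB(\beta,1/2)}{\tau'}\Big)^{1/\beta},\qquad\Omega\sim\frac{2\beta}{2\beta-1}\,\frac n{\sqrt{A_n}}.\tag{16}$$

In both cases $2\pi\sqrt t\,\nu'(t)=\int_t^{A_n}(A-t)^{-1/2}dN_0(A)$. On a bounded range of $A$ we have $N_0'=O(\log n)$, so this range contributes $o(\Omega)$ both to this integral and to $\Omega$. For large $A$, the ratio of $(A-t)^{-1/2}$ to $A^{-1/2}$ is near 1. Thus
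$$\nu'(t)\sim\frac{\Omega}{2\pi\sqrt t}\tag{17}$$
locally uniformly on $(0,\infty)$, and (C) holds at every positive point.

**Case (iii).** We take $\tau'=0$ and $A_n=b-2\delta$. Let $N$ equal $dN_0$ on $(0,A_n)$, where its mass is $O(\log n)$, and put the rest of the mass $2m$ at $A_n$. Again $2U=V$ on $[0,A_n]$. Condition (C) holds at every point of $(0,A_n)$, with
$$\nu'(t)\sim\frac n{2\pi\sqrt{t(A_n-t)}}.\tag{18}$$

To bound $D_n(x)$ from above, we take $\delta=0$ and $m=\lfloor n/2\rfloor-1$. We take $0<\tau'<\tau$, except that $\tau'=0$ if $\tau=0$ or in case (iii). Then $h(t)=g(t)e^{\tau't^\beta}$ is integrable, and $g/Q_n\le e^{-2U}h$ with equality at $x$. With $q$ from Lemma 2.4(b), we insert a multiple of $q^2/Q_n$ in (6) and obtain
$$D_n(x)\le(1+o(1))\,g(x)/\nu'(x).$$

To bound it from below, we take a small $\delta>0$ and $m=\lfloor n/2\rfloor+2$. In (i) and (ii) we take $\tau'>\tau$. For $h(t)=g(t+\delta)e^{\tau't^\beta}$, the integral $\int_0^{A_n}dt/h$ is then bounded.

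By the Markov–Lukács theorem, every $R$ in (6) has the form $(q_1^2+tq_2^2)/Q_n$ with real polynomials of degree at most $(n-1)/2$. (See Karlin and Studden (1966), Chapter V.) We apply Lemma 2.4(a) at the point $x-\delta$, to $q_1(t+\delta)$ with the function $h(t)$, and to $q_2(t+\delta)$ with the function $(t+\delta)h(t)$. Adding the two inequalities gives
$$D_n(x)\ge(1-o(1))\,g(x)/\nu'(x-\delta).$$
We substitute (15)–(18), and then let $\delta\to0$ and, in (i) and (ii), $\tau'\to\tau$. This proves Proposition 2.1.

## 3. Mixing distributions with nearly the same distribution of $K_n$

We now let $\varepsilon=\varepsilon_n>0$, and put
$$L=\log(1/\varepsilon),\qquad S=\log(n/L),\qquad\omega=\sqrt{8LS}.$$
Subsection 3.1 shows that (3) controls oscillations in $\sqrt\theta$ of frequency below $\omega$. Subsection 3.2 shows that even (4) gives no better bound. Together they give the following.

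**Proposition 3.1.** *Let $g$ be positive and continuous on $(0,\infty)$, with $\liminf_{t\to\infty}t^{-1}\log g(t)>-\infty$. Suppose that $L/\log\log n\to\infty$ and $L/n\to0$. Then, for fixed $x>0$,*
$$D_n(x;\varepsilon)\sim D_n^*(x;\varepsilon)\sim\frac{4\pi\sqrt x\,g(x)}{\omega}=\frac{\pi\sqrt{2x}\,g(x)}{\sqrt{L\log(n/L)}}.$$

The total variation ball of radius $\varepsilon$ lies between the sets (4) and (3), so it has the same asymptotic width. Below we use the relations $S\to\infty$, $\omega^2=o(n)$ and $\log\omega=o(L)$, and the identity
$$|a+z^2|^2=(a+|z|^2)^2-4a(\operatorname{Im}z)^2\qquad(a>0).\tag{19}$$

### 3.1. Upper bound

We fix $\delta\in(0,1/2)$, and put $\omega'=(1-\delta)\omega$, $n'=\lceil(1-\delta)n\rceil$ and $W=Q_{n'}/Q_n$. For large $n$ we have $W(t)\le e^{-\delta t/2}$ on $[0,n]$.

Let $F$ be an even entire function of exponential type at most $\omega'$, real and bounded by 1 on $\mathbb R$. Then $|F(z)|\le e^{\omega'|\operatorname{Im}z|}$ (Boas (1954), Theorem 6.2.4). We approximate $F(\sqrt t)W(t)$ by a combination of the $p_k$ with controlled coefficients, as Vinayak et al. (2019) do for binomial probabilities.

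We write $F(\sqrt t)Q_{n'}(t)=\sum_{k\ge0}b_kt^k$ and $v(r)=\sum_{j<n'}j/(j+r)^2$. Cauchy's inequality and (19) give
$$\frac{|b_k|r^k}{Q_n(r)}\le W(r)\max_{0\le y\le\sqrt r}e^{\omega'y-2v(r)y^2}\le W(r)\exp\min\Big\{\omega\sqrt r,\frac{\omega'^2}{8v(r)}\Big\}.$$
Let $r_*=16\omega^2/\delta^2=o(n)$. For $r\le r_*$ we have $v(r)\ge v(r_*)=\log(n/r_*)+O(1)\sim S$. For $r\ge r_*$ we have $\omega\sqrt r\le\delta r/4$. Thus, for large $n$,
$$\frac{|b_k|r^k}{Q_n(r)}\le\begin{cases}e^{(1-\delta)L-\delta r/4}&(0<r\le n),\\ e^{-\delta r/4}&(n/2\le r\le n).\end{cases}\tag{20}$$

Let $l$ be an index $k$ maximizing $p_k(n)$. We put $c_k=b_k/a_k$ for $k\le l$, and $R=\sum_{k\le l}c_kp_k$. Since $p_l(n)\ge1/n$ and $p_l(t)\le1$, (20) at $r=n$ gives
$$\frac{|b_k|t^k}{Q_n(t)}\le ne^{-\delta n/4}(t/n)^{k-l}.$$
For $t\le n/2$, we sum this over $k>l$ to bound the omitted terms. For $t\ge n$, we sum it over $k\le l$ to bound $|R(t)|$. For $n/2\le t\le n$, we bound $|R(t)|$ by (20) with $r=t$. As $W(t)\le e^{-\delta n/4}$ for $t\ge n/2$, we get
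$$\sup_{t\ge0}|R(t)-F(\sqrt t)W(t)|\le Cn^2e^{-\delta n/8}.$$

By Newton's inequalities, $r_k=a_{k-1}/a_k$ increases with $k$. Hence $r_k\le n$ for $1\le k\le l$, and $k$ is a mode of the distribution $(p_j(r_k))_j$. The mean of this distribution is at most $a_1r_k$, so Markov's inequality gives $p_k(r_k)\ge1/(4a_1r_k+2)$. Moreover $ka_k\le a_1a_{k-1}$, that is, $r_k\ge k/a_1$. By (20),
$$|c_k|\le(4a_1r_k+2)e^{(1-\delta)L-\delta r_k/4}\le Ca_1e^{(1-\delta)L-\delta k/(8a_1)}.$$
Since $|c_0|\le1$ and $a_1\le1+\log n$, we have $\sum|c_k|\le Ce^{(1-\delta)L}\log^2n$. So, uniformly in $F$ and in $\gamma_i$ satisfying (3),
$$\Big|\int F(\sqrt t)W(t)\,d(\gamma_i-\gamma)\Big|\le Ce^{-\delta L}\log^2n+Cn^2e^{-\delta n/8}=o(1/\omega).\tag{21}$$

Let $\chi$ be the indicator of $[-\sqrt x,\sqrt x]$, and put $\psi(u)=\sin^2(\omega'u/2)/(\omega'u/2)^2$. There are even entire functions $F^\pm$ of type at most $\omega'$, bounded by 2 on $\mathbb R$, with
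$$F^-\le\chi\le F^+,\qquad F^+(u)-F^-(u)=\psi(u-\sqrt x)+\psi(u+\sqrt x).$$
(These are the functions of Beurling and Selberg; see Vaaler (1985).)

We write $\chi(u)/W(u^2)=\chi(u)/W(x)+h(u)$. As $|(\log W)'|\le2\delta$, the function $h$ is Lipschitz with constant $C_x\delta$, where $C_x$ depends only on $x$. Convolution with a rescaled kernel $(\sin u/u)^4$ gives an even, uniformly bounded $F_0$ of type at most $\omega'$ with $|h-F_0|\le C_x'\delta/\omega$. Applying (21) to multiples of $F^\pm$ and $F_0$, we obtain
$$\gamma_1(x)-\gamma_2(x)\le\int(F^+-F^-)(\sqrt t)\,\frac{W(t)}{W(x)}\,g(t)\,dt+\frac{2C_x'\delta+o(1)}\omega .$$
Because $\int\psi=2\pi/\omega'$, the integral is asymptotic to $4\pi\sqrt x\,g(x)/\omega'$. Letting $\delta\to0$ gives the following.

**Lemma 3.2.** *Under the assumptions of Proposition 3.1, $\limsup\omega D_n(x;\varepsilon)\le4\pi\sqrt x\,g(x)$.*

### 3.2. Lower bound

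Let $R$ and $a$ attain (5). By Lemmas 2.3 and 3.2, $\int R\,d\gamma\le C/\omega$. Also $|a-\int R\,d\gamma|\le\|R-a\|_*\le e^L$, so that $\|R\|_*\le3e^L$.

We fix $0<\delta<\min(1,x)$, and take $\kappa>0$ such that $g(t)\ge ce^{-\kappa t}$ for $t\ge\delta$. Since $(\log Q_n)'\le a_1$, we have $p_k(t)\ge p_k(r)/e$ on $[r,r+1/a_1]$. Hence $p_k(r)\le Ca_1e^{\kappa r}p_k[\gamma]$ for $r\ge\delta$. Taking $r=\delta+|z|^2$ gives
$$|R(\delta+z^2)|\le Ca_1e^{L+\kappa|z|^2}\prod_{j<n}\frac{j+\delta+|z|^2}{|j+\delta+z^2|}.\tag{22}$$

We choose $Y\sim L/(2S)$ at distance at least $1/L$ from every $j+\delta$, and put $y=\sqrt Y$. Then $\omega y\sim2L$. By (19), each factor of the product in (22) is largest on the line $\operatorname{Im}z=y$ at $z=iy$.

For $j\ge2Y$, the logarithm of this largest value is at most $2Y/j+(Y/j)^3$. These terms sum to at most $2Y\log(n/Y)+O(Y)\sim L$.

Factors with $j<2Y$ occur only if $Y>1/2$. Their numerators are at most $5Y$. On each side of $Y$, their denominators are successively at least $1/L,1,2,\dots$. So their product is at most $(5YLe^{5Y})^2=e^{o(L)}$.

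We remove the poles in the strip $0\le\operatorname{Im}z\le y$ by putting
$$\Pi(z)=\prod_{j+\delta<Y}\frac{z-i\sqrt{j+\delta}}{z+i\sqrt{j+\delta}},\qquad T(z)=R(\delta+z^2)\,z\,e^{-(\kappa+1)z^2}\,\Pi(z).$$
The function $T$ is holomorphic in the closed strip and has Gaussian decay there. By the three lines theorem, $I(s)=\int|T(u+is)|\,du$ is log-convex on $[0,y]$. We have $I(0)\le C\int R\,d\gamma\le C/\omega$, and (22) gives $I(y)\le e^{(2+o(1))L}$. Therefore
$$I(s)\le\frac C\omega\,e^{(1+o(1))\omega s}\qquad(0\le s\le y).\tag{23}$$

Let $u_0=\sqrt{x-\delta}$ and $f_n(\zeta)=R(\delta+(u_0+\zeta/\omega)^2)$. Near $u_0$ we have $|\Pi'/\Pi|\le Cy=o(\omega)$, so $|\Pi(u_0+\zeta/\omega)|\to1$ for bounded $\zeta$. By (23) and reflection in the real axis,
$$\int_{-X}^X|f_n(\xi+is)|\,d\xi\le(C+o(1))e^{|s|}$$
uniformly for bounded $s$, with $C$ independent of $X$. The mean value inequality shows that $(f_n)$ is a normal family.

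Every limit $f$ is entire of type at most 1, integrable and nonnegative on $\mathbb R$, and satisfies $f(0)=1$. Poisson summation gives $\int f=2\pi\sum_kf(2\pi k)\ge2\pi$. We substitute $t=\delta+(u_0+\xi/\omega)^2$ and apply Fatou's lemma along subsequences, to get
$$\liminf\,\omega\int R\,d\gamma\ge2u_0\,g(x)\cdot2\pi .$$
Letting $\delta\to0$ and using Lemma 2.3, we reach the following.

**Lemma 3.3.** *Under the assumptions of Proposition 3.1, $\liminf\omega D_n^*(x;\varepsilon)\ge4\pi\sqrt x\,g(x)$.*

Since $D_n^*(x;\varepsilon)\le D_n(x;\varepsilon)$, Lemmas 3.2 and 3.3 prove Proposition 3.1.

### 3.3. Independent samples

Suppose that we observe $m$ independent copies of $K_n$, each with its own $\theta$. Let $\hat p_k$ be the relative frequency of the value $k+1$. For $\varepsilon=m^{-1/2}\log m$, Chebyshev's inequality gives
$$P\big(\max_k|\hat p_k-p_k[\gamma]|>\varepsilon\big)\le\log^{-2}m$$
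for every mixing distribution. Take the smallest closed interval containing $\sigma(x)$ for all $\sigma$ with $\max_k|\hat p_k-p_k[\sigma]|\le\varepsilon$. (This is an $F$-localization interval in the sense of Ignatiadis and Wager (2022).) Outside the exceptional event, it covers $\gamma(x)$ and has length at most $D_n(x;2\varepsilon)$.

Conversely, let $\gamma_1,\gamma_2$ satisfy (4) with $\varepsilon=m^{-1/2}/\log m$. The $\chi^2$ divergence of the data under $\gamma_i$ from the data under $\gamma$ is at most $(1+\varepsilon^2)^m-1\to0$. So an interval of level $1-\alpha$ contains both $\gamma_1(x)$ and $\gamma_2(x)$ with $\gamma$-probability at least $1-2\alpha-o(1)$. In both directions $L\sim\frac12\log m$, and Proposition 3.1 gives the following.

**Corollary 3.4.** *Let $g$ and $x$ be as in Proposition 3.1. Suppose that $\log m/\log\log n\to\infty$ and $\log m=o(n)$, and put*
$$\lambda=\frac{2\pi\sqrt x\,g(x)}{\sqrt{\log m\,\log(n/\log m)}}.$$
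*The interval above has coverage at least $1-\log^{-2}m$ under every mixing distribution, and its length is at most $(1+o(1))\lambda$ with $\gamma$-probability tending to 1. Any interval with coverage at least $1-\alpha$ under every mixing distribution has length at least $(1-o(1))\lambda$ with $\gamma$-probability at least $1-2\alpha-o(1)$.*

We close by applying Proposition 2.1 to the examples of Yamato (2012), and to heavier tails.

(I) For the Rayleigh distribution with scale $b$, we have $\beta=2$ and $\tau=1/(2b^2)$. Hence $D_n(x)\sim\frac{3\pi}2(8b^2/3)^{1/4}\sqrt x\,g(x)\,n^{-3/4}$.

(II) For the gamma distribution with scale $b$ and any shape, case (i) applies with $\sinh2s-2s=1/b$. For $b=1$ this gives $\cosh s\approx1.40$.

(III) For the triangular distribution on $(0,b)$, case (iii) applies, and the order is $n^{-1}$.

(IV) For the lognormal and inverse gamma distributions, $\tau=0$ and $D_n(x)\sim\pi\sqrt x\,g(x)\,n^{-1/2}$.

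In (II) and (IV), an error $\varepsilon=n^{-c}$ already enlarges the width to $(1+o(1))\pi\sqrt{2x/c}\;g(x)/\log n$. Proposition 3.1 does not cover the lighter tails (I) and (III), nor the transition where $\log(1/\varepsilon)$ is proportional to $n$. These cases remain to be studied.
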